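\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\title{Stochastic stability in a spatial game\\ by reversal of paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\bf Abstract}: We give a short, self-contained proof of Mi\k{e}kisz's
theorems on a three-strategy game with a payoff parameter $\alpha$, played by $n\geq 3$
players on a circle. For $\alpha<1/2$, in the zero-noise limit, the log-linear dynamics
selects the strategy $B$ if $n<2+1/(1/2-\alpha)$ and the strategy $C$ if
$n>2+1/(1/2-\alpha)$, whereas the perturbed best-response dynamics always selects $C$.
For $\alpha=1/2$, the log-linear dynamics selects $B$. The proof uses no spanning trees
and no optimization over paths. The game has no potential, but until the first
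$B$-player appears, its log-linear dynamics satisfies detailed balance with respect to a
nearest-neighbor energy. Reversing paths then gives the one estimate that is not immediate.

\section{Introduction}

A population of individuals who respond to their neighbors has much in common with a
system of particles on a lattice. Strategies take the place of types of particles, and
occasional mistakes take the place of thermal noise. For potential games \cite{mon} with
the log-linear dynamics the correspondence is exact, and the long-run behavior is described
by a Gibbs distribution \cite{blume}. Here we will use the correspondence in a game
for which it holds only on a part of the configuration space.

When a game has several Nash equilibria, one would like to know which of them is seen in the
long run if mistakes are rare. Foster and Young \cite{foya} called such equilibria
{\bf stochastically stable}. The usual way to find them is the tree formula of Freidlin and
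Wentzell \cite{fw}, applied to well-mixed populations in \cite{kmr,young} and to local
interactions in \cite{ellis1}; see \cite{notes} for a review. Ellison \cite{ellis2} gave a
sufficient condition in terms of the radius and coradius of a basin of attraction, and
Al\'os-Ferrer and Netzer \cite{an} developed both approaches for the log-linear rule. In either
approach one combines a general theorem with a determination of cheapest paths between equilibria.

Mi\k{e}kisz \cite{mie} found a game on a circle in which the selected equilibrium changes
with the number of players and with the type of noise. His argument rests on the tree formula
and its reduction to absorbing states. He then exhibits a maximal tree for each of the three
equilibria and a most probable path for each edge, leaving their optimality to the reader.
We know of no other proof of his result.

Here we will prove it from first principles. We compare just two escape probabilities,
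those between the all-$B$ and the all-$C$ configuration. One of them can be read off the
payoff table. The other is bounded from below by following the route found in \cite{mie},
and from above by computing the energy of configurations with a single $B$-player.
This computation deals with all paths at once.

Both general tools are known. The identity which relates escape probabilities to the stationary
distribution follows from a result in Aldous and Fill \cite[Chapter 2]{af}. Betz and Le Roux
\cite[Proposition 2.1]{blr} made it the basis of a tree-free treatment of perturbed
Markov chains, and a related comparison of two states underlies \cite{ellis2}. Reversal of paths
is a standard device in the study of metastability of reversible dynamics \cite{ns,os}.
Our contribution is to notice that it applies to this nonreversible chain, up to and including
the step which creates the first $B$-player, and that this is enough.

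Section 2 fixes the notation for games on a circle, and Section 3 defines the two dynamics.
The example, the theorems, and their proofs are in Section 4. In Section 5, we comment on
the scope of the argument.

\section{Nash configurations}

We place $n\geq 3$ players at the sites of ${\bf Z}/n{\bf Z}$ (the degenerate circle $n=2$
is treated at the end of Section 4). Each of them uses a strategy from $S=\{A,B,C\}$, so a
configuration is an element $X=(X_{1},\dots,X_{n})$ of $S^{n}$. We write $X^{s}$ for the
configuration in which everybody plays $s$. If $U(s,t)$ is the payoff of the strategy $s$
against $t$, then the $i$-th player receives
\[
\nu_{i}(X)=U(X_{i},X_{i-1})+U(X_{i},X_{i+1}).
\]
Let $\nu_{i}(s,X_{-i})$ be his payoff when he plays $s$ and the others play as in $X$.
A strategy which maximizes it is a {\bf best response}. The {\bf loss} of a strategy is
the amount by which its payoff falls short of the maximum.

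\begin{defi}
A {\bf Nash configuration} is one in which every player uses a best response.
\end{defi}

The game has a {\bf potential} if $U(s,t)=c(t)-h(s,t)$ for some function $c$ and some
symmetric matrix $h$. In that case $h$ serves as an interaction energy: a player who
changes his strategy gains exactly as much as $\sum_{i}h(X_{i},X_{i+1})$ decreases.

\section{Stochastic Stability}

In each time step one player, drawn uniformly at random, revises his strategy. We consider
two rules of revision, each with a noise level $\epsilon>0$.

Under the {\bf perturbed best response}, with probability $1-\epsilon$ he picks
uniformly among the best responses, and with probability $\epsilon$ uniformly among the other
strategies. If all three strategies are tied, he picks uniformly among them.

Under the {\bf log-linear rule}, he picks $s$ with probability proportional to
$e^{\nu_{i}(s,X_{-i})/\epsilon}$. We put
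\[
\eta=e^{-1/\epsilon}.
\]
A strategy with the loss $L$ is then picked with a probability between $\eta^{L}/3$
and $\eta^{L}$.

Either rule defines an irreducible Markov chain on $S^{n}$. We denote its transition
probabilities by $P$ and its stationary distribution by $\mu$, suppressing $\epsilon$.

\begin{defi}
A configuration $X$ is {\bf stochastically stable} if $\lim_{\epsilon\to0}\mu(X)>0$.
\end{defi}

Suppose that $X$ and $Y$ differ only at the site $i$. The log-linear rule has the same
normalizing constant for the moves $X\to Y$ and $Y\to X$. Hence in every game,
with or without a potential,
\begin{equation}\label{ratio}
P(X,Y)=\eta^{\,\nu_{i}(X)-\nu_{i}(Y)}\,P(Y,X).
\end{equation}

Below, $f\lesssim g$ and $g\gtrsim f$ mean that $f\leq Kg$ for all small $\epsilon$, where
$K$ depends only on $n$ and on the payoffs.

\section{Example}

The game of \cite{mie} has the payoff matrix
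\[
U=\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & 1+\alpha & 0 & 3/2\\
B & 0 & 2 & 0\\
C & 0 & 0 & 3
\end{array}
\]
We assume only that $\alpha\leq1/2$, and we set $\delta=1/2-\alpha\geq0$.
Payoffs against the six possible pairs of neighbors are
\[
\begin{array}{c|cccccc}
 & AA & AB & BB & AC & BC & CC\\ \hline
A & 3-2\delta & 3/2-\delta & 0 & 3-\delta & 3/2 & 3\\
B & 0 & 2 & 4 & 0 & 2 & 0\\
C & 0 & 0 & 0 & 3 & 3 & 6
\end{array}
\]

We see that $C$ is a best response whenever a neighbor plays $C$, and that $B$ is a best
response against $AB$ and $BB$. As in \cite{ellis1}, these strategies can therefore spread
around the circle by converting one neighbor at a time. This takes fewer than $n$ steps, and under
either rule each step has probability $\gtrsim1$. We obtain the following fact.

\medskip
\noindent {\bf Spreading}: {\em From a configuration which contains a $C$, the chain goes
to $X^{C}$ with probability $\gtrsim1$, gaining a $C$-player at every step. From one
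which contains a $B$ and no $C$, it goes to $X^{B}$ with probability $\gtrsim1$,
gaining a $B$-player at every step.}
\medskip

For $X\neq Y$, the {\bf escape probability} $Q(X,Y)$ is the probability that the chain
started at $X$ visits $Y$ before it returns to $X$. Staying at $X$ in the first step
counts as a return, so $Q(X,Y)\leq1-P(X,X)$.

\begin{lemm}\label{bal}
$\mu(X)\,Q(X,Y)=\mu(Y)\,Q(Y,X)$.
\end{lemm}

\noindent {\bf Proof}: Observe the chain only when it is at $X$ or $Y$. This gives a two-state
Markov chain which jumps from $X$ to $Y$ with probability $Q(X,Y)$ and back with probability
$Q(Y,X)$. By the ergodic theorem, its stationary distribution is proportional to
$(\mu(X),\mu(Y))$. The claim is its balance equation. \hfill$\Box$
\medskip

We treat the perturbed best response first.

\begin{theo}\label{pbr}
If $\alpha<1/2$ and $n\geq3$, then in the perturbed best-response dynamics
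$\mu(X^{C})\to1$ as $\epsilon\to0$.
\end{theo}

\noindent {\bf Proof}: Let $X\neq X^{C}$. If $X$ contains a $C$, then $Q(X,X^{C})\gtrsim1$
by spreading, while $Q(X^{C},X)\leq\epsilon$.

If $X$ contains no $C$, then one switch to $C$ followed by spreading gives
$Q(X,X^{C})\gtrsim\epsilon$. In the opposite direction, a first non-$C$ player appears with
probability $\epsilon$. As long as he is the only one, everybody has a neighbor playing
$C$, and $C$ is the unique best response because $\delta>0$. Each step then restores $X^{C}$
with probability $(1-\epsilon)/n$ and creates a second non-$C$ player with probability at
most $\epsilon$. Thus $Q(X^{C},X)\leq n\epsilon^{2}/(1-\epsilon)$.

In both cases Lemma \ref{bal} gives $\mu(X)\lesssim\epsilon$. \hfill$\Box$
\medskip

We now turn to the main theorem.

\begin{theo}\label{main}
Let $\alpha<1/2$ and $n\geq3$. In the log-linear dynamics, as $\epsilon\to0$,
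\[
\mu(X^{B})\to1\ \text{ if }\ n<2+\frac{1}{1/2-\alpha},\qquad
\mu(X^{C})\to1\ \text{ if }\ n>2+\frac{1}{1/2-\alpha}.
\]
\end{theo}

\noindent {\bf Proof}: Put $r=3+(n-2)\delta$. Steps 1--3 use only $\delta\geq0$.

\medskip
\noindent {\em Step 1. Only $X^{B}$ and $X^{C}$ matter.}
A deviation from $X^{C}$ loses at least $3$ and a deviation from $X^{B}$ loses $4$, so
$Q(X^{C},\cdot)\lesssim\eta^{3}$ and $Q(X^{B},\cdot)\lesssim\eta^{4}$. Let $X\neq X^{B},X^{C}$.
If $X$ contains a $C$, then $Q(X,X^{C})\gtrsim1$ by spreading. If it does not, then
$Q(X,X^{B})\gtrsim\eta^{3}$ by spreading, preceded in the case $X=X^{A}$ by one switch to $B$,
which loses at most $3$. In both cases Lemma \ref{bal} gives $\mu(X)\lesssim\eta$. Hence
\begin{equation}\label{two}
\mu(X^{B})+\mu(X^{C})\to1 .
\end{equation}
Moreover, one switch to $C$ followed by spreading leads from $X^{B}$ to $X^{C}$, so
\begin{equation}\label{BC}
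\eta^{4}\lesssim Q(X^{B},X^{C})\lesssim\eta^{4}.
\end{equation}

\noindent {\em Step 2. $Q(X^{C},X^{B})\gtrsim\eta^{r}$.}
Starting from $X^{C}$, let the players $1,\dots,n-1$ switch to $A$ in turn. The first loses $3$
and each of the others loses $\delta$, so this has probability $\gtrsim\eta^{r}$. Next let the
player $n$ revise. Against $AA$ the strategies $B$ and $C$ are equally likely, so he abandons $C$
with probability at least $1/2$. If he picks $A$, we are at $X^{A}$, and for the same reason the
first player to change his strategy picks $B$ with probability $1/2$. Either way, with probability
$\gtrsim1$ we obtain one $B$ among $A$'s, and then $B$ spreads. This route never returns to $X^{C}$.

\medskip
\noindent {\em Step 3. $Q(X^{C},X^{B})\lesssim\eta^{r}+\eta^{6}$.}
Give the bonds between neighbors the symmetric energies
\[
h(C,C)=0,\quad h(A,A)=\delta,\quad h(A,B)=h(A,C)=3/2,\quad h(B,C)=3,
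\]
and let $H(X)=\sum_{i}h(X_{i},X_{i+1})$ for configurations with at most one $B$.
For all three strategies $s$ we have
\[
U(s,A)=3/2-h(s,A),\qquad U(s,C)=3-h(s,C).
\]
So a player with no $B$-neighbor gains by any switch exactly as much as $H$ decreases.
By (\ref{ratio}), every step $X\to Y$ out of a configuration $X$ with no $B$ satisfies
\begin{equation}\label{db}
P(X,Y)=\eta^{H(Y)-H(X)}\,P(Y,X).
\end{equation}

To reach $X^{B}$, the chain must first create a $B$. Fix a configuration $Y$ with exactly
one $B$, and consider all paths from $X^{C}$ to $Y$ whose intermediate configurations contain no
$B$ and differ from $X^{C}$. Multiplying (\ref{db}) along such a path and using $H(X^{C})=0$, we
find that its probability is $\eta^{H(Y)}$ times the probability of the reversed path. The reversed
paths start at $Y$ and end at their first visit to $X^{C}$. They are therefore disjoint events,
and their probabilities add up to at most $1$. It follows that
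\begin{equation}\label{sum}
Q(X^{C},X^{B})\leq\sum_{Y\ \text{with exactly one}\ B}\eta^{H(Y)} .
\end{equation}

If such a $Y$ contains no $C$, it has two $AB$ bonds and $n-2$ $AA$ bonds, so $H(Y)=r$.
Otherwise, walk from the $B$-player in either direction until the first $C$. Each of the two walks
crosses either a $BC$ bond, or both a $BA$ and an $AC$ bond. The walks have no bond in common
and all energies are nonnegative, so $H(Y)\geq3+3=6$. This proves the bound.

\medskip
\noindent {\em Conclusion.} By Lemma \ref{bal},
$\mu(X^{B})/\mu(X^{C})=Q(X^{C},X^{B})/Q(X^{B},X^{C})$. Steps 2 and 3 together with (\ref{BC}) give
\begin{equation}\label{final}
\eta^{(n-2)\delta-1}\lesssim\frac{\mu(X^{B})}{\mu(X^{C})}\lesssim\eta^{(n-2)\delta-1}+\eta^{2}.
\end{equation}
The ratio tends to infinity if $(n-2)\delta<1$ and to zero if $(n-2)\delta>1$.
In view of (\ref{two}), the theorem follows. \hfill$\Box$
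\medskip

The bounds (\ref{final}) also cover the borderline case $(n-2)\delta=1$, which is not
considered in \cite{mie}. There both $\mu(X^{B})$ and $\mu(X^{C})$ stay bounded away from zero.
The endpoint $\alpha=1/2$ needs no new argument either.

\begin{theo}\label{half}
If $\alpha=1/2$ and $n\geq3$, then in the log-linear dynamics $\mu(X^{B})\to1$ as $\epsilon\to0$.
\end{theo}

\noindent {\bf Proof}: Take $\delta=0$ in (\ref{two}) and (\ref{final}). \hfill$\Box$
\medskip

Finally, let $n=2$, with each player counting the other as both of his neighbors.
The proofs of Theorems \ref{main} and \ref{half} apply without change. For the perturbed best
response with $\alpha<1/2$, we still have $Q(X^{C},X)\leq\epsilon$ and $Q(X,X^{C})\gtrsim\epsilon$,
so $\mu(X)\lesssim\mu(X^{C})$ for every $X$. Thus $\mu(X^{C})$ is bounded away from zero.
It is a rational function of $\epsilon$, so it has a positive limit. Hence $X^{C}$ is
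stochastically stable in this case too, although we do not claim that the limit is $1$.

\section{Discussion}

We have reduced equilibrium selection in Mi\k{e}kisz's example to a comparison of two numbers.
One is the loss $4$ of a single deviation from $X^{B}$. The other is the energy $3+(n-2)\delta$
of a single $B$-player surrounded by a full circle of $A$-players. The second number grows with $n$
when $\delta>0$, and this is the source of the transition. Every other configuration with one
$B$-player has energy at least $6$, which is too high to compete.

The configuration $X^{A}$ is only a place through which the chain passes. We never asked whether
it is a Nash configuration, and for $\alpha<-1$ it is not. The argument does use the special form of
the payoffs, in particular the spreading of $B$ and $C$ and the tie between them against $A$.
Our constants depend on $n$, so we make no statement about the limit of many players at
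a fixed noise level, that is about the ensemble stability discussed in \cite{mie,statmech}.

\end{document}
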